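\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algpseudocode}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\os}{\overline{\sigma}}
\newcommand{\us}{\underline{\sigma}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\nr}[1]{\|#1\|_{\mathrm r}}
\newcommand{\nc}[1]{\|#1\|_{\mathrm c}}
\newcommand{\nf}[1]{\|#1\|_{\mathrm F}}
\DeclareMathOperator{\vecop}{vec}
\DeclareMathOperator{\Cov}{Cov}

\title{\bf Global Convergence and Minimax Rates for the\\ Modewise Additive Factor Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

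\begin{document}
\maketitle

\begin{abstract}
In the modewise additive factor model, a matrix time series is the sum of a row-factor term, a column-factor term and noise. Chen, Han, Li and Xu (2025) estimate the two loading spaces by alternating complement projections (COMPAS), and bound the error when the sample size grows polynomially with the dimensions. We determine the minimax rate of this problem for fixed ranks. It equals the rate of an oracle that observes the other factor term and subtracts it. COMPAS reaches this rate from every starting value in logarithmically many iterations, once the sample size and both dimensions exceed a constant. No condition relates these three sizes, and none is placed on the condition number of the loadings or on the strength of the other mode. For nearly white noise and extremely unbalanced dimensions, the result uses a preliminary shrinkage of the singular values of the data. Relative to the earlier bound, ours loses a condition-number factor and the cross-modal term, and its bias term vanishes for white noise. The proof rests on a global contraction of loading-weighted errors, and on spectral inequalities without logarithmic factors for mixing factor processes.
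\end{abstract}

\section{Introduction}\label{sec:intro}

Factor models describe a large panel of time series through a few latent processes \citep{bai,lamyao}. For matrix-valued observations, the most studied version multiplies one small factor matrix by row loadings on the left and column loadings on the right \citep{wang,chenfan,han}. When each row and each column has latent dynamics of its own, an additive form is more natural:
\begin{equation}\label{eq:model}
X_t=F_tA^\top+BG_t^\top+E_t\in\RR^{d_1\times d_2},\qquad t=1,\dots,n.
\end{equation}
Here $F_t\in\RR^{d_1\times r_1}$ and $G_t\in\RR^{d_2\times r_2}$ are factors, $A\in\RR^{d_2\times r_1}$ and $B\in\RR^{d_1\times r_2}$ are loadings, and $E_t$ is noise. The targets are the projections $P_A$ and $P_B$ onto the column spaces of $A$ and $B$. Each factor term is a nuisance for the estimation of the other, and it may be far larger than the term of interest.

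\citet{yuan} studied \eqref{eq:model} with strong factors by quasi-maximum likelihood. \citet{tang} considered independent samples. They proposed to alternate between the modes, each time projecting out the current estimate of the other loading space, and they analyzed this iteration locally, starting from an average-subspace initializer. \citet{chlx} call \eqref{eq:model} the modewise additive factor model and the iteration COMPAS. They allow weak factors, mixing factor processes and correlated noise, and their Theorem 4.2 is the result closest to ours. Suppose that the squared singular values of $A$ lie between the orders $d_2^{1-\delta_1}$ and $d_2^{1-\delta_0}$, with $0\le\delta_0\le\delta_1<1$, and similarly for $B$. That theorem states
\begin{equation}\label{eq:old}
\|\hP_A-P_A\|\lesssim \frac1{d_2^{1-\delta_1}}+\frac{d_2^{\delta_1-\delta_0/2}}{\sqrt{nd_1}}
+\eta_A\Big(\frac1{d_1^{1-\delta_1}}+\frac{d_1^{\delta_1-\delta_0/2}}{\sqrt{nd_2}}\Big),
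\end{equation}
provided that two contraction coefficients $\eta_A,\eta_B$ are small. For Gaussian autoregressive factors and $d_1\asymp d_2$, this proviso reads $n\gtrsim d_1^{1+\delta_1-\delta_0}$. It is left open whether so long a series is needed, whether the other mode must enter the bound, and what the best possible rate is.

We answer these three questions for fixed ranks. Let $a$ be the smallest singular value of $A$, and let the noise covariance have its spectrum in $[\us^2,\os^2]$. Whenever $n$, $d_1$ and $d_2$ exceed a constant, the minimax rate for $P_A$ is
\begin{equation}\label{eq:psi}
\psi_A=1\wedge\left\{\frac{\os^2-\us^2}{a^2}+\Big(\frac{\os}{a}+\frac{\os^2}{a^2}\Big)\sqrt{\frac{d_2}{nd_1}}\right\}.
\end{equation}
It involves neither $B$ nor $\|A\|$. In the setting of \eqref{eq:old}, unmodified COMPAS with an arbitrary starting value satisfies
\begin{equation}\label{eq:new}
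\|\hP_A-P_A\|\lesssim\frac1{d_2^{1-\delta_1}}+\frac{d_2^{\delta_1/2}}{\sqrt{nd_1}},
\end{equation}
with no condition on $\eta_A,\eta_B$ and with a failure probability of the same form as for \eqref{eq:old}.

The analysis has three ingredients. First, we follow the weighted errors $\|(I-\hP_A)A\|$ and $\|(I-\hP_B)B\|$ instead of principal angles. These contract globally, because a residual that has low rank in one mode is spread over many directions in the other. They become small relative to the noise even when $P_B$ cannot be estimated. Second, when $d_1\gg nd_2$, bounds that hold uniformly over the nuisance projection are too weak for our purpose. We use its eigenvector equation to move that projection to the short side of the data matrix. Third, we prove the required spectral bounds for the factor paths with no logarithmic loss, so that no relation among $n,d_1,d_2$ is needed.

Some of our tools are adaptations of known ones. The perturbation lemma absorbs part of the noise into the signal, in the spirit of \citet{caizhang} and \citet{zhouchen}; \citet{tang} use a blockwise perturbation bound for a related purpose. The lower bound combines the usual packing for spiked covariance matrices \citep{birnbaum,caimawu} with an elementary non-identifiability argument.

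\subsection{Notation}

We write $\|\cdot\|$ for the spectral norm and $\sigma_k(\cdot)$ for the $k$th largest singular value. All projections are orthogonal. For an array $Y=(Y_1,\dots,Y_n)$ of matrices of equal size, $[Y]=[Y_1,\dots,Y_n]$ is their side-by-side concatenation, and
\[
\nr{Y}^2=\|[Y]\|^2=\Big\|\sum_tY_tY_t^\top\Big\|,\qquad
\nc{Y}^2=\Big\|\sum_tY_t^\top Y_t\Big\|,\qquad
\nf{Y}^2=\sum_t\nf{Y_t}^2 .
\]
Thus $\nc{Y}$ is the norm of the vertical stack of the $Y_t$. Products such as $PY$ are taken termwise. Throughout,
\[
d=d_1\wedge d_2,\qquad m=\sqrt{nd_1d_2},\qquad \gamma=\sqrt{\frac{d_2}{nd_1}}=\frac{m}{nd_1},\qquad a=\sigma_{r_1}(A).
\]
The ranks $r_1,r_2$ are known and fixed. Constants $c,C$, and those hidden in $\lesssim$, may depend on the ranks and on the constants in the conditions imposed on the factors. They do not depend on $n,d_1,d_2,A,B,\us,\os$. The only exception is in comparisons with \eqref{eq:old}, where the noise levels and loading-strength constants are treated as fixed.

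\subsection{Organization}

Section~\ref{sec:id} explains what separates the two factor terms, and Section~\ref{sec:est} describes the estimators. Section~\ref{sec:theory} states the upper and lower bounds. Section~\ref{sec:ineq} isolates the properties of the factor paths that the upper bounds use. Section~\ref{sec:concl} concludes. The proofs are in the appendices.

\section{Identifiability of the Loading Spaces}\label{sec:id}

The transposed observations $X_t^\top=G_tB^\top+AF_t^\top+E_t^\top$ follow a model of the same form, which we call the \emph{transposed model}. Each statement about $A$ therefore has a counterpart for $B$. In statements about $A$, the matrix $B$ may be rank deficient or zero.

Put $f=\nr{F}$, $g=\nr{G}$, and
\[
h_F^2=\lambda_{\min}\Big(\sum_tF_t^\top F_t\Big)-r_2f^2,\qquad
h_G^2=\lambda_{\min}\Big(\sum_tG_t^\top G_t\Big)-r_1g^2 .
\]
The number $h_F^2$ bounds from below the signal left in $F$ after any $r_2$ row directions are removed. The number $f^2$ bounds from above what $F$ contributes to a single row direction.

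\begin{proposition}\label{prop:id}
Suppose that $h_F^2,h_G^2>0$ and $fg<h_Fh_G$. Let $Q$ and $Q'$ be projections of ranks $d_2-r_1$ and $d_1-r_2$. If $Q'(F_tA^\top+BG_t^\top)Q=0$ for all $t$, then $QA=0$ and $Q'B=0$.
\end{proposition}

For typical factor paths, $h_F^2\asymp nd_1$ and $f^2\asymp n+d_1$. The ratio $fg/(h_Fh_G)$ is then at most of order $1/n+1/d$, whatever the loadings are. The same ratio governs the convergence of the iteration below.

\section{Estimation}\label{sec:est}

\noindent\textbf{Alternating projections.} Algorithm~\ref{alg:compas} is the iteration of \citet{tang} and \citet{chlx}, written in terms of projections. A \emph{run} is any sequence that it can produce, with any starting value and any way of breaking ties among eigenvalues. The starting value may depend on the data, so the initializers of both papers are covered.

\begin{algorithm}[ht]
\caption{COMPAS from an arbitrary starting value}\label{alg:compas}
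\begin{algorithmic}[1]
\Require $X_1,\dots,X_n$, ranks $(r_1,r_2)$, any projection $\hP_A^{(0)}$ of rank $r_1$ on $\RR^{d_2}$.
\For{$i=1,2,\dots$}
\State $\hP_B^{(i)}\gets$ projection onto $r_2$ leading eigenvectors of $\sum_tX_t(I-\hP_A^{(i-1)})X_t^\top$.
\State $\hP_A^{(i)}\gets$ projection onto $r_1$ leading eigenvectors of $\sum_tX_t^\top(I-\hP_B^{(i)})X_t$.
\EndFor
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Shrinkage for unbalanced dimensions.} If $d_1\gg nd_2$, each direction in the column space of $[X]$ can carry noise energy of order $d_1\os^2$. Projecting out such a direction makes white noise anisotropic. Algorithm~\ref{alg:shrink} prevents this by first removing the noise floor from the squared singular values, as is done in probabilistic PCA \citep{tipping}. It needs a lower bound $\us$ on the noise level, and it coincides with Algorithm~\ref{alg:compas} unless $d_1>16nd_2$. To estimate $P_B$, apply it to the transposed data.

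\begin{algorithm}[ht]
\caption{COMPAS after singular value shrinkage}\label{alg:shrink}
\begin{algorithmic}[1]
\Require The input of Algorithm~\ref{alg:compas}, and $\us\ge0$.
\State Set $\omega=\us^2(\sqrt{d_1}-4\sqrt{nd_2})_+^2$.
\State Form $[\widetilde X]$ by replacing each singular value $\sigma$ of $[X]$ with $\sqrt{(\sigma^2-\omega)_+}$.
\State Run Algorithm~\ref{alg:compas} on $\widetilde X_1,\dots,\widetilde X_n$, and call its $A$-iterates $\widetilde P_A^{(i)}$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Properties}\label{sec:theory}

\subsection{Convergence Rates from an Arbitrary Starting Value}

\begin{assumption}[Noise]\label{as:noise}
Given the factors, the vector of all $nd_1d_2$ entries of $E_1,\dots,E_n$ is centered Gaussian. Its covariance matrix lies between $\us^2I$ and $\os^2I$, where $0\le\us\le\os$ and $\os>0$.
\end{assumption}

This contains Assumption 1 of \citet{chlx}. It also permits serial correlation and degenerate noise.

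\begin{assumption}[Factors]\label{as:factor}
For constants $c_0,C_0,\theta_1>0$ and $\theta_2\in(0,2]$, the following hold.

(i) The processes $\{F_t\}$ and $\{G_t\}$ are centered and independent of each other. Each has strong mixing coefficients $\alpha(k)\le\exp(-c_0k^{\theta_1})$.

(ii) Every row $z$ of $F_t$ or $G_t$ satisfies $\Cov(z)\succeq c_0I$, and $\PP(|w^\top z|\ge x)\le C_0\exp(-c_0x^{\theta_2})$ for all unit vectors $w$ and all $x>0$.

(iii) The $d_1$ row processes of $\{F_t\}$ are mutually independent, and so are the $d_2$ row processes of $\{G_t\}$.
\end{assumption}

These are Assumptions 2--4 of \citet{chlx}, without stationarity. In (iii) we read their independence of rows as independence of the row processes, as in their simulation design. Lemma~\ref{lem:regular} also treats rows that are independent only at each fixed time, and Gaussian factors with dependent rows. Their Assumption 5, on loading strength, is not needed. Define
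\[
\frac1\varphi=\frac1{\theta_1}+\frac2{\theta_2},\qquad
i_A=2\Big\lceil\log_2\Big(2+\frac{nd_1\|A\|^2}{\os^2}\Big)\Big\rceil .
\]

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{as:noise} and~\ref{as:factor} hold. There are constants $N_0,C,c>0$, depending only on $r_1,r_2,c_0,C_0,\theta_1,\theta_2$, with the following property. Let $n\wedge d_1\wedge d_2\ge N_0$, let $a>0$, and let $B$ be arbitrary. With probability at least
\begin{equation}\label{eq:prob}
1-\exp\{-c(nd)^{\varphi/2}\}-\exp(-cd),
\end{equation}
every run of Algorithm~\ref{alg:compas} satisfies, for all $i\ge i_A$,
\begin{equation}\label{eq:main}
\|\hP_A^{(i)}-P_A\|\le C\Big(\psi_A+\frac{\os^2}{na^2}\Big).
\end{equation}
If $B$ has full column rank, the same runs satisfy the transposed bound for $\hP_B^{(i)}$ for all $i>i_B$, where $i_B$ is the counterpart of $i_A$.
\end{theorem}

The error never exceeds one, so the term $\os^2/(na^2)$ can be dropped whenever
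\begin{equation}\label{eq:drop}
\os^2-\us^2\gtrsim\os^2/n\qquad\text{or}\qquad d_1\lesssim nd_2(1+a^2/\os^2).
\end{equation}
The first case covers fixed noise levels $\us<\os$ in all dimensions. The second covers comparable dimensions at all noise levels. Shrinkage removes the term in every case.

\begin{theorem}\label{thm:shrink}
Under the conditions of Theorem~\ref{thm:main}, with probability at least \eqref{eq:prob}, every run of Algorithm~\ref{alg:shrink} satisfies, for all $i\ge i_A$,
\begin{equation}\label{eq:shrink}
\|\widetilde P_A^{(i)}-P_A\|\le C\psi_A .
\end{equation}
\end{theorem}

\begin{remark}[Comparison with the earlier rate]
For fixed $\os$ and $a^2\gtrsim d_2^{1-\delta_1}$, the bound \eqref{eq:main} gives \eqref{eq:new}. The third term of \eqref{eq:old} disappears, and the second is divided by $d_2^{(\delta_1-\delta_0)/2}$, the bound on the condition number of $A$. If the noise is white and the second condition in \eqref{eq:drop} holds, the first term disappears too. The strong-factor rate $d^{-1}+(nd)^{-1/2}$ for $d_1\asymp d_2$, which is shared by \citet{yuan} and \citet{chlx}, is now valid for bounded $n$ as well. We do not treat diverging ranks, which \citet{chlx} track in $\eta_A$ and $\eta_B$.
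\end{remark}

\begin{remark}[Sample size]
For $d_1\asymp d_2$, the contraction conditions behind \eqref{eq:old} amount to $n\gtrsim d^{1/\varphi-1+\delta_1-\delta_0}$. The exponent grows without bound as the tails get heavier or the mixing gets slower. In Theorem~\ref{thm:main} these features affect only the constants and the failure probability. Consider the weak-factor design simulated by \citet{chlx}, with white noise, $\varphi=1/2$ and $(\delta_0,\delta_1)=(0.3,0.5)$. There \eqref{eq:old} requires $n\gtrsim d^{1.2}$ and is of order $d^{-1/2}$. Theorem~\ref{thm:main} gives $d^{-1/4}n^{-1/2}$ for every $n\ge N_0$, and this is $O(d^{-0.85})$ in the range covered by \eqref{eq:old}.
\end{remark}

\subsection{Minimax Lower Bound}

\begin{theorem}\label{thm:lower}
Let $d_2\ge2r_1+32$, and let all entries of the factors be independent $N(0,1)$. Fix any $B$ and any numbers $a_1\ge\dots\ge a_{r_1}=a>0$. For an absolute constant $c>0$,
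\[
\inf_{\hP}\ \sup\ \PP\big(\|\hP-P_A\|\ge c\,\psi_A\big)\ge\frac12 .
\]
The supremum is over matrices $A$ with singular values $a_1,\dots,a_{r_1}$, and over noise laws that satisfy Assumption~\ref{as:noise} and are independent over time. The bound holds even if the estimator is given $B$ and $G_1,\dots,G_n$.
\end{theorem}

By Theorems~\ref{thm:shrink} and~\ref{thm:lower}, $\psi_A$ is the minimax rate in probability, for each spectrum of $A$ and each $B$. Not knowing the column-factor term costs at most a constant factor. In particular, both terms of \eqref{eq:new} are optimal for fixed $\us<\os$, up to truncation at one.

\begin{remark}[A lower bound on $n$ is necessary]
Let $r_1=r_2=1$, $d_1=d_2\to\infty$, and let the noise be standard Gaussian. Take $F_t\equiv F_1$ and $G_t\equiv G_1$, and draw $F_1,G_1,A,B$ independently from $N(0,I_d)$. Mixing coefficients never exceed $1/4$, so Assumption~\ref{as:factor}(i) holds if $c_0n^{\theta_1}\le\log4$. Exchanging $(F_1,A)$ with $(B,G_1)$ leaves the data unchanged. Hence $\|\hP-P_A\|$ and $\|\hP-P_{G_1}\|$ have the same law for any estimator $\hP$. Since $\|P_A-P_{G_1}\|\to1$ in probability, the error exceeds $1/3$ with probability at least $1/2-o(1)$, although $\psi_A\to0$ in probability. So $N_0$ cannot be dispensed with, and it must depend on the mixing constants.
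\end{remark}

\section{Spectral Inequalities for the Factor Processes}\label{sec:ineq}

The upper bounds use the factors only through a few inequalities. For $K\ge1$ and $\epsilon\in(0,1]$, call the factor paths \emph{$(K,\epsilon)$-regular} if the following hold in both the model and the transposed model:
\begin{align}
&K^{-1}nd_1I\preceq\sum_tF_t^\top F_t\preceq Knd_1I,\tag{R1}\\
&f^2\le Kd_1+\epsilon nd,\tag{R2}\\
&\nf{P_BF}^2\le Knd,\tag{R3}\\
&\Big\|\sum_t\vecop(F_t)\vecop(G_t)^\top\Big\|\le Km.\tag{R4}
\end{align}

\begin{theorem}\label{thm:path}
Suppose that Assumption~\ref{as:noise} holds and $a>0$. For each $K\ge1$ there are $\epsilon,N_0,C>0$, depending only on $K,r_1,r_2$, with the following property. If $n\wedge d\ge N_0$, then conditionally on any $(K,\epsilon)$-regular factor paths, with probability at least $1-Ce^{-d}$, the bounds \eqref{eq:main} and \eqref{eq:shrink} hold for all runs and all $i\ge i_A$.
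\end{theorem}

\begin{lemma}\label{lem:regular}
(a) Under Assumption~\ref{as:factor} there is a constant $K$ with the following property. For each $\epsilon\in(0,1]$ there are $N_0,c>0$ such that, if $n\wedge d\ge N_0$, the paths are $(K,\epsilon)$-regular with probability at least \eqref{eq:prob}.

(b) Suppose instead that $F$ and $G$ are independent centered Gaussian arrays, each with full covariance matrix between $c_0I$ and $C_0I$. Then (a) holds with probability at least $1-e^{-cd}$.

(c) Suppose that Assumption~\ref{as:factor}(i)--(ii) holds, and that the rows of $F_t$, and those of $G_t$, are independent for each fixed $t$. If $d_1\vee d_2=o(d^2\wedge d\sqrt n)$, then for each large enough $K$ and each $\epsilon$, the paths are $(K,\epsilon)$-regular with probability at least $1-CK^{-2}-o(1)$.
\end{lemma}

Theorems~\ref{thm:main} and~\ref{thm:shrink} follow from Theorem~\ref{thm:path} and part (a). Part (b) extends them to cross-sectionally dependent Gaussian factors. By part (c), they remain true as $O_{\PP}$ statements under the weaker reading of row independence, for example when $d_1\asymp d_2\to\infty$ and $n\to\infty$ arbitrarily slowly.

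\section{Conclusion}\label{sec:concl}

With fixed ranks, each loading space of the modewise additive factor model can be estimated, up to a constant factor, as accurately as if the other factor term were absent. A bounded number of time points suffices, and alternating complement projections need no initialization. The bias of order $(\os^2-\us^2)/a^2$ is the price of an unknown noise covariance, and no estimator avoids it. We have not determined the optimal dependence on diverging ranks, or whether the shrinkage step can dispense with knowledge of $\us$.

\appendix

\section{Deterministic Analysis of the Iteration}\label{app:det}

For arrays $Y,Y'$ and a projection $P$ of rank at most $k$,
\begin{equation}\label{eq:elem}
\Big\|\sum_tY_t^\top Y_t'\Big\|\le\nc{Y}\nc{Y'},\qquad
\nc{PY}\le\nf{PY}\le\sqrt k\,\nr{Y}.
\end{equation}
In particular, $\sum_tF_t^\top QF_t\succeq h_F^2I$ for every projection $Q$ of rank $d_1-r_2$, and similarly for $G$.

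\begin{proof}[Proof of Proposition~\ref{prop:id}]
Let $u=\|QA\|$ and $v=\|Q'B\|$. The arrays $(Q'F_tA^\top Q)$ and $(-Q'BG_t^\top Q)$ are equal. Comparing their norms $\nc{\cdot}$ gives $h_Fu\le gv$. Comparing their norms $\nr{\cdot}$ gives $h_Gv\le fu$. Since $fg<h_Fh_G$, we get $u=v=0$.
\end{proof}

\begin{lemma}\label{lem:pert}
Let $Y=HA^\top+N$, where $H$ and $A$ have $r$ columns and $\sigma_r(H)\ge h>0$. Let $\Pi$ project onto the column space of $H$, and let $I-Q$ project onto $r$ leading eigenvectors of $Y^\top Y$. Suppose that
\[
\|\Pi N\|^2+\min_{\lambda\in\RR}\|N^\top N-\lambda I\|\le L .
\]
Then $h\|QA\|\le3\sqrt L$. If $a=\sigma_r(A)>0$, then also $h\|QA\|\le\|\Pi NQ\|+4L/(ha)$.
\end{lemma}

\begin{proof}
Let $Y_0=\Pi Y=HA^\top+\Pi N$, which has rank at most $r$. For the minimizing $\lambda$,
\[
Y^\top Y-\lambda I=Y_0^\top Y_0+\Delta,\qquad \Delta=N^\top N-\lambda I-N^\top\Pi N,\qquad\|\Delta\|\le L.
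\]
By Weyl's inequality, all but the $r$ largest eigenvalues of $Y_0^\top Y_0+\Delta$ lie in $[-L,L]$. Hence $\|Y_0^\top Y_0Q\|\le2L$, and so $\|Y_0Q\|\le\sqrt{2L}$. The first claim follows from
\[
h\|QA\|\le\|HA^\top Q\|\le\|Y_0Q\|+\|\Pi NQ\|.
\]
For the second, it suffices to show that $\|Y_0Q\|\le4L/(ha)$. If $ha<2\sqrt L$, this follows from $\sqrt{2L}\le4L/(ha)$. Otherwise $\sigma_r(Y_0)\ge ha-\sqrt L\ge ha/2$, and $\|Y_0Q\|\le\|Y_0^\top Y_0Q\|/\sigma_r(Y_0)\le4L/(ha)$.
\end{proof}

In the rest of this appendix and in Appendix~\ref{app:noise}, rescale the data so that $\os=1$. Assume that the paths are $(K,\epsilon)$-regular and that $n\ge K/\epsilon$. \emph{Implied constants may depend on $K$ but not on $\epsilon$.} By (R2),
\[
\mu_F:=\frac{f^2}{nd_1}\le2\epsilon,\qquad \mu_G:=\frac{g^2}{nd_2}\le2\epsilon .
\]
For small $\epsilon$, (R1) then gives $h_F^2\ge nd_1/(2K)$ and $h_G^2\ge nd_2/(2K)$.

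Let $D\in\RR^{d_1\times r_2}$, let $w,y$ be unit vectors, and let $e_l$ denote the standard basis vectors. Then $w^\top F_t^\top DG_t^\top y=\sum_{l\le r_2}\langle F_t,De_lw^\top\rangle\langle G_t,ye_l^\top\rangle$. So (R4) implies
\begin{equation}\label{eq:cross}
\Big\|\sum_tF_t^\top DG_t^\top\Big\|\le r_2Km\|D\|.
\end{equation}

Put $\bar F_t=(I-P_B)F_t$. Given numbers $L_A,L_B\ge1$, consider the following conditions on an array $E$.

\begin{itemize}
\item[(E1)] For every projection $Q$ of rank $d_1-r_2$ and every $D\in\RR^{d_1\times r_2}$ with $\|D\|\le1$,
\begin{gather*}
\min_\lambda\Big\|\sum_tE_t^\top QE_t-\lambda I\Big\|\lesssim L_A,\\
\Big\|\sum_tF_t^\top QE_t\Big\|^2\lesssim nd_1L_A,\qquad
\Big\|\sum_tG_tD^\top E_t\Big\|^2\lesssim g^2L_A .
\end{gather*}
\item[(E2)] Condition (E1) holds in the transposed model with $L_B$ in place of $L_A$, and $\mu_GL_B\lesssim L_A$.
\item[(E3)] At least one of the following holds:

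(a) $L_B+\mu_FL_A\lesssim nd_2$, and $\|\sum_tF_t^\top QE_t\|\lesssim m$ for all $Q$ as in (E1);

(b) $\nr{E}^2\lesssim d_1$, and $\|\sum_t\bar F_t^\top E_t\|+\|[\bar F]^\top[E]\|\lesssim m$.
\end{itemize}

\begin{proposition}\label{prop:det}
Suppose that (E1)--(E3) hold and $a>0$. Let $\epsilon$ be small enough in terms of $K$, the ranks and the implied constants. Then every run of Algorithm~\ref{alg:compas} satisfies
\[
\|\hP_A^{(i)}-P_A\|\lesssim\frac\gamma a+\frac{L_A}{nd_1a^2}\qquad\text{for all }i\ge i_A .
\]
\end{proposition}

\begin{proof}
Write $Q_A^{(i)}=I-\hP_A^{(i)}$ and $Q_B^{(i)}=I-\hP_B^{(i)}$, and set
\[
u_i=\|Q_A^{(i)}A\|,\qquad v_i=\|Q_B^{(i)}B\|,\qquad h^2=nd_1/(2K).
\]
Since $\hP_A^{(i)}$ and $P_A$ have the same rank,
\begin{equation}\label{eq:angle}
\|\hP_A^{(i)}-P_A\|=\|Q_A^{(i)}P_A\|\le u_i/a .
\end{equation}
It therefore suffices to prove $u_i\lesssim\gamma+L_A/(nd_1a)$.

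\medskip\noindent\emph{Step 1: one update.}
Fix $i\ge1$, and abbreviate $Q_B=Q_B^{(i)}$, $\hP_B=\hP_B^{(i)}$ and $D=Q_BB$. Then
\[
Q_BX_t=Q_BF_tA^\top+N_t,\qquad N_t=DG_t^\top+Q_BE_t .
\]
Let $H$ and $N$ be the vertical stacks of the $Q_BF_t$ and of the $N_t$. The $A$-update is the one in Lemma~\ref{lem:pert}, with $\sigma_{r_1}(H)\ge h$ and $H^\top N=\sum_tF_t^\top N_t$. Note that $\|\Pi M\|\le h^{-1}\|H^\top M\|$ for every matrix $M$.

The stack of the $DG_t^\top$ has norm at most $gv_i$. So (E1) gives
\begin{equation}\label{eq:PiN}
\|\Pi N\|\le gv_i+h^{-1}\Big\|\sum_tF_t^\top Q_BE_t\Big\|\lesssim gv_i+\sqrt{L_A}.
\end{equation}
Since $Q_BD=D$,
\[
N^\top N=\sum_tE_t^\top Q_BE_t+\sum_tG_tD^\top DG_t^\top+\sum_t\big(G_tD^\top E_t+E_t^\top DG_t^\top\big).
\]
By (E1), $\min_\lambda\|N^\top N-\lambda I\|\lesssim L_A+g^2v_i^2+gv_i\sqrt{L_A}$. Hence Lemma~\ref{lem:pert} applies with $L=C(L_A+g^2v_i^2)$. By (E2), the same argument applies to the $B$-update. The first claim of the lemma, which needs no rank condition on the loadings, yields
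\begin{equation}\label{eq:rec}
nd_1u_i^2\lesssim L_A+\mu_G\,nd_2v_i^2,\qquad
nd_2v_i^2\lesssim L_B+\mu_F\,nd_1u_{i-1}^2 .
\end{equation}

\medskip\noindent\emph{Step 2: global contraction.}
Substitute the second inequality of \eqref{eq:rec} into the first. Since $\mu_GL_B\lesssim L_A$ and $\mu_F\mu_G\le4\epsilon^2$, for small $\epsilon$ we obtain
\[
nd_1u_i^2\le CL_A+\tfrac12nd_1u_{i-1}^2 .
\]
Let $j=i_A/2$. As $u_0\le\|A\|$, we have $2^{-j}nd_1u_0^2\le1\le L_A$. Consequently
\begin{equation}\label{eq:crude}
nd_1u_i^2\lesssim L_A\quad(i\ge j),\qquad
nd_2v_i^2\lesssim L_B+\mu_FL_A\ \text{ and }\ g^2v_i^2\lesssim L_A\quad(i>j).
\end{equation}
From now on let $i>j$. By \eqref{eq:PiN} and the second claim of Lemma~\ref{lem:pert},
\begin{equation}\label{eq:second}
\|\Pi N\|\lesssim\sqrt{L_A},\qquad
u_i\le h^{-1}\|\Pi NQ_A^{(i)}\|+\frac{CL_A}{nd_1a}.
\end{equation}

\medskip\noindent\emph{Step 3: case (E3a).}
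Here \eqref{eq:crude} gives $\|D\|=v_i\lesssim1$. By \eqref{eq:cross} and (E3a),
\[
\|H^\top N\|\le\Big\|\sum_tF_t^\top DG_t^\top\Big\|+\Big\|\sum_tF_t^\top Q_BE_t\Big\|\lesssim m .
\]
Thus $h^{-1}\|\Pi N\|\lesssim m/(nd_1)=\gamma$, and \eqref{eq:second} gives the claim.

\medskip\noindent\emph{Step 4: case (E3b).}
Let $Q^-=Q_A^{(i-1)}$, $Z_t=X_tQ^-$ and $R_t=Q_BZ_t$. By construction, $\hP_B$ projects onto $r_2$ leading left singular vectors of $[Z]$. This has two consequences. First, the contribution of the $BG_t^\top$ to $[Z]$ has rank at most $r_2$, so
\begin{equation}\label{eq:resid}
\nr{R}=\sigma_{r_2+1}([Z])\le fu_{i-1}+\nr{E}.
\end{equation}
Second, $Q_B[Z][Z]^\top\hP_B=0$. If $V$ denotes the projection onto the row space of $\hP_B[Z]$, it follows that
\begin{equation}\label{eq:switch}
\hP_B[Z]=[Z]V,\qquad \operatorname{rank}V\le r_2 .
\end{equation}

We have $N_tQ^-=R_t-Q_BF_tA^\top Q^-$. Also $F_t^\top R_t=F_t^\top P_BR_t+\bar F_t^\top Z_t-\bar F_t^\top\hP_BZ_t$. Expanding $\bar F_t^\top Z_t$ and using $\bar F_t^\top B=0$, we get the identity
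\begin{align*}
H^\top NQ^-={}&\sum_tF_t^\top(\hP_B-P_B)F_tA^\top Q^-+\sum_t\bar F_t^\top E_tQ^-\\
&+\sum_tF_t^\top P_BR_t-\sum_t\bar F_t^\top\hP_BZ_t .
\end{align*}
By \eqref{eq:elem}, the first sum has norm at most $2r_2f^2u_{i-1}$. The second has norm $O(m)$ by (E3b). By \eqref{eq:elem}, \eqref{eq:resid} and (R3), the third has norm at most
\[
\nf{P_BF}\,\sqrt{r_2}\,\big(fu_{i-1}+\nr{E}\big)\lesssim f^2u_{i-1}+\sqrt{nd}\sqrt{d_1}\le f^2u_{i-1}+m .
\]

The fourth sum is the sum of the $n$ diagonal blocks $T_{tt}\in\RR^{r_1\times d_2}$ of $T=[\bar F]^\top\hP_B[Z]$. For unit vectors $w,y$ we have $\sum_tw^\top T_{tt}y=\langle T,I_n\otimes wy^\top\rangle$, where $\otimes$ is the Kronecker product. Since $\|I_n\otimes wy^\top\|=1$, the norm of the fourth sum is at most the nuclear norm of $T$. By \eqref{eq:switch}, $T=[\bar F]^\top[Z]V$, so this nuclear norm is at most
\[
r_2\|[\bar F]^\top[Z]\|\le r_2\big(f^2u_{i-1}+\|[\bar F]^\top[E]\|\big)\lesssim f^2u_{i-1}+m .
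\]
Altogether,
\[
h^{-1}\|\Pi NQ^-\|\le h^{-2}\|H^\top NQ^-\|\lesssim\mu_Fu_{i-1}+\gamma .
\]

It remains to replace $Q^-$ by $Q_A^{(i)}$. By \eqref{eq:angle}, \eqref{eq:crude} and \eqref{eq:second},
\[
h^{-1}\|\Pi N\|\,\|Q_A^{(i)}-Q^-\|\lesssim\sqrt{\frac{L_A}{nd_1}}\cdot\frac{u_i+u_{i-1}}a\lesssim\frac{L_A}{nd_1a}.
\]
For small $\epsilon$, \eqref{eq:second} now gives
\[
u_i\le\tfrac12u_{i-1}+C\Big(\gamma+\frac{L_A}{nd_1a}\Big)\qquad(i>j).
\]
Iterate this from $u_j\le\|A\|$. For $i\ge2j$, the initial value contributes at most
\[
2^{-j}\|A\|\le\frac{\|A\|}{2+nd_1\|A\|^2}\le(nd_1)^{-1/2}\le\gamma .\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:path}}\label{app:noise}

We condition on regular factor paths and put $\tau=1-\us^2\in[0,1]$. Take $N_0\ge(K/\epsilon)\vee(r_1+r_2)$.

\subsection{Gaussian bounds}\label{app:gauss}

Let $\Phi$ be a random multilinear form in at most four unit vectors, whose dimensions sum to at most $p$. The supremum of $|\Phi|$ is at most twice its maximum over a product of $1/8$-nets, which can be chosen with at most $17^p$ points. A union bound gives the following two statements, each with probability at least $1-e^{-p}$.

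\begin{itemize}
\item[(G1)] If each value of $\Phi$ is centered Gaussian with variance at most $\nu^2$, then $\sup|\Phi|\le C\nu\sqrt p$.
\item[(G2)] If each value is $\xi^\top\xi'-\EE\xi^\top\xi'$, where $\xi,\xi'\in\RR^l$ are jointly Gaussian and centered with covariances at most $I$, then $\sup|\Phi|\le C(\sqrt{lp}+p)$.
\end{itemize}
For (G2) we use polarization and the bound $|\,\|\xi\|^2-\EE\|\xi\|^2|\le2\sqrt{lx}+2x$, which holds with probability at least $1-2e^{-x}$ \citep[Lemma 1]{lm}.

With probability at least $1-Ce^{-d}$, the following bounds and their transposed versions hold for all unit vectors $x\in\RR^{d_1}$ and $w\in\RR^{r_2}$:
\begin{align}
\Big\|\sum_tE_t^\top E_t-nd_1I\Big\|&\le\tau nd_1+C(m+d_2),\label{g1}\\
\nr{E}^2&\le d_1+C(m+nd_2),\label{g2}\\
\Big\|\sum_tE_t^\top xx^\top E_t-nI\Big\|&\le\tau n+C(m+d_1+d_2),\label{g3}\\
\Big\|\sum_tF_t^\top E_t\Big\|+\Big\|\sum_t\bar F_t^\top E_t\Big\|&\le Cm,\label{g4}\\
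\Big\|\sum_tF_t^\top xx^\top E_t\Big\|&\le Cf\sqrt{d_1+d_2},\label{g5}\\
\Big\|\sum_tG_twx^\top E_t\Big\|&\le Cg\sqrt{d_1+d_2},\label{g6}\\
\|[\bar F]^\top[E]\|&\le Cf\sqrt{nd_2}.\label{g7}
\end{align}
For \eqref{g1}--\eqref{g3}, apply (G2) to the centered versions of
\[
\sum_t(E_ty)^\top(E_ty'),\qquad([E]y)^\top([E]y'),\qquad\sum_t(x^\top E_ty)(x'^\top E_ty').
\]
Here $(l,p)$ equals $(nd_1,2d_2)$, $(d_1,2nd_2)$ and $(n,2d_1+2d_2)$, respectively. In each case the mean of the corresponding Gram matrix lies between $(1-\tau)lI$ and $lI$.

For \eqref{g4}, apply (G1) with $\nu^2=Knd_1$ and $p=r_1+d_2$. For \eqref{g5} and \eqref{g6}, apply it with $p\asymp d_1+d_2$ to
\[
\sum_t(x'^\top F_tw')(x^\top E_ty)\qquad\text{and}\qquad\sum_t(y'^\top G_tw)(x^\top E_ty),
\]
whose variances are at most $f^2$ and $g^2$. For \eqref{g7}, take $\nu=f$ and $p=nr_1+nd_2$.

\subsection{The bound for Algorithm~\ref{alg:compas}}

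Set
\[
L_A=\tau nd_1+m+d_1+d_2,\qquad L_B=\tau nd_2+m+d_1+d_2 .
\]
Write $I-Q$ and $D$ as sums of $r_2$ matrices of rank at most one. The first inequality of (E1) then follows from \eqref{g1} and \eqref{g3}, and the third from \eqref{g6}. By \eqref{g4} and \eqref{g5},
\begin{equation}\label{eq:FQE}
\Big\|\sum_tF_t^\top QE_t\Big\|\lesssim m+f\sqrt{d_1+d_2}.
\end{equation}
This gives the second inequality, because $f^2\lesssim nd_1$. The transposed inequalities follow in the same way. Since $g^2\le Kd_2+nd_1$, we also have $\mu_GL_B\lesssim\tau g^2+m+d_1+d_2\lesssim L_A$. So (E2) holds.

Suppose that $d_1\le16nd_2$. Then $m\le4nd_2$, and (R2) gives $f^2\lesssim nd$. Hence $L_B+\mu_FL_A\lesssim nd_2+f^2\lesssim nd_2$. The right side of \eqref{eq:FQE} is $O(m)$, because $d(d_1+d_2)\le2d_1d_2$. So (E3a) holds.

Suppose that $d_1>16nd_2$. Then $m\le d_1$ and $f^2\lesssim d_1$, and (E3b) follows from \eqref{g2}, \eqref{g4} and \eqref{g7}.

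In both cases Proposition~\ref{prop:det} yields
\[
\|\hP_A^{(i)}-P_A\|\lesssim\frac\gamma a+\frac{\tau+\gamma+1/n}{a^2}+\frac{\gamma^2}{a^2}.
\]
If $\gamma\le a$, the last term is at most the first. If $\gamma>a$, then $\psi_A=1$. Since the left side never exceeds one, \eqref{eq:main} follows.

\subsection{The bound for Algorithm~\ref{alg:shrink}}

If $d_1\le16nd_2$, then $\omega=0$ and $1/n\le4\gamma$, so \eqref{eq:shrink} follows from \eqref{eq:main}. Assume from now on that $d_1>16nd_2$, so that $nd_2\le m$. We show that the shrunken data are a rotation of data with the same signal and smaller noise.

Let $J$ project onto the span of the columns of $F_1,\dots,F_n$ and $B$. Its rank is at most $nr_1+r_2\le nd_2$. Put $W=(I-J)[E]$. We claim that
\begin{equation}\label{eq:floor}
W^\top W\succeq\omega I\quad\text{with probability at least }1-e^{-nd_2/2}.
\end{equation}
By Assumption~\ref{as:noise}, we may represent $[E]$ as $\us\Gamma+\Gamma'$, where $\Gamma$ has independent $N(0,1)$ entries and is independent of $\Gamma'$. Let $J'$ project onto the sum of the column spaces of $J$ and $\Gamma'$. It has rank at most $2nd_2$, and
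\[
W^\top W\succeq[E]^\top(I-J')[E]=\us^2\,\Gamma^\top(I-J')\Gamma .
\]
A $p\times q$ standard Gaussian matrix with $p\ge q$ has smallest singular value at least $\sqrt p-\sqrt q-x$ with probability at least $1-e^{-x^2/2}$ \citep[Theorem II.13]{ds}. Apply this given $\Gamma'$, with $x=\sqrt{nd_2}$. Since $\sqrt{d_1-2nd_2}-2\sqrt{nd_2}\ge\sqrt{d_1}-4\sqrt{nd_2}$, the claim follows.

On the event in \eqref{eq:floor}, let $W'=W\{I-\omega(W^\top W)^{-1}\}^{1/2}$, with $W'=W$ if $\omega=0$. Define
\[
[E']=J[E]+W',\qquad X_t'=F_tA^\top+BG_t^\top+E_t'.
\]
Since $JW'=0$ and $W'^\top W'=W^\top W-\omega I$,
\begin{equation}\label{eq:gram}
[E']^\top[E']=[E]^\top[E]-\omega I,\qquad
[X']^\top[X']=[X]^\top[X]-\omega I=[\widetilde X]^\top[\widetilde X].
\end{equation}
Therefore $\widetilde X_t=OX_t'$ for all $t$, for a single orthogonal matrix $O$. Conjugating the $B$-iterates by $O$ turns a run on $\widetilde X$ into a run on $X'$ with the same $A$-iterates. It remains to verify (E1)--(E3) for $E'$, which we do with $L_A=L_B=\tau nd_1+m$.

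We have $\omega\ge(1-\tau)d_1-8m$. So \eqref{g2} and \eqref{eq:gram} give
\[
\nr{E'}^2=\nr{E}^2-\omega\lesssim\tau d_1+m\le L_A .
\]
The columns of $F_s$ and $\bar F_s$ lie in the range of $J$. Hence $F_s^\top E_t'=F_s^\top E_t$ and $\bar F_s^\top E_t'=\bar F_s^\top E_t$ for all $s,t$, and $E'$ inherits (E3b) from $E$.

By \eqref{eq:gram}, $\sum_tE_t'^\top E_t'=\sum_tE_t^\top E_t-n\omega I$. Combining this with \eqref{eq:elem}, \eqref{g1} and \eqref{g4}, we obtain
\begin{gather*}
\min_\lambda\Big\|\sum_tE_t'^\top QE_t'-\lambda I\Big\|\lesssim\tau nd_1+m+\nr{E'}^2,\\
\Big\|\sum_tF_t^\top QE_t'\Big\|\lesssim m+f\nr{E'},\qquad
\Big\|\sum_tG_tD^\top E_t'\Big\|\lesssim g\nr{E'}.
\end{gather*}
As $m^2=nd_1d_2\le nd_1L_A$ and $f^2\lesssim nd_1$, this proves (E1). In the transposed model, the three norms in (E1) are at most $\nr{E'}^2$ (take $\lambda=0$), $\nc{G}\nr{E'}$ and $f\nr{E'}$, by \eqref{eq:elem}. Together with $\mu_G\le2$, this proves (E2).

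Proposition~\ref{prop:det} now bounds the error by $C\{\gamma/a+(\tau+\gamma)/a^2\}$, which gives \eqref{eq:shrink}.\qed

\section{Proofs of Lemma~\ref{lem:regular} and Theorems~\ref{thm:main} and~\ref{thm:shrink}}

\subsection{Known inequalities}

Say that a family of variables $\zeta$ \emph{has tail exponent $\theta$} if $\PP(|\zeta|>y)\le C\exp(-cy^\theta)$ for all $y>0$, uniformly over the family. In (T1) and (T2), $(\zeta_t)$ is a centered real sequence with tail exponent $\theta_2/2$ and with $\alpha(k)\le\exp(-ck^{\theta_1})$. Note that $\varphi<1$.

\begin{itemize}
\item[(T1)] For $n\ge4$ and $y>1$, $\PP(|\sum_{t\le n}\zeta_t|\ge y)\le ne^{-y^\varphi/C}+2e^{-y^2/(Cn)}$ \citep[Theorem 1 and the remarks after it]{mpr}. Since $(\log n)^{1/\varphi}\lesssim\sqrt n$, it follows that for $x\ge1$,
\[
\Big|\sum_t\zeta_t\Big|\lesssim\sqrt{nx}+x^{1/\varphi}\lesssim n+x^{1/\varphi}\quad\text{with probability at least }1-e^{-x}.
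\]

\item[(T2)] For every $w\in\RR^n$, $\EE|\sum_tw_t\zeta_t|^8\lesssim\|w\|^8$. This is a case of the Rosenthal inequality for strongly mixing sequences \citep[Section 1.4, Theorem 2]{doukhan}.

\item[(T3)] If the $\zeta_i$ are independent and centered with tail exponent $\theta_2\le2$, then the sums $\sum_iw_i\zeta_i$ with $\|w\|=1$ have tail exponent $\theta_2$ \citep[Theorem 3.1]{kc}.

\item[(T4)] Let $\xi_1,\dots,\xi_l$ be independent random vectors with $\EE|w^\top\xi_i|^8\le1$ for all unit vectors $w$, and let $l$ exceed an absolute constant. With probability at least $3/4$,
\[
\Big\|\sum_i\xi_i\xi_i^\top\Big\|\le C\big(l+\max_i\|\xi_i\|^2\big).
\]
See \citet[Theorem 2.1 with $k=N$, and the first remark on optimality after it]{glpt}.

\item[(T5)] Let $S_1,\dots,S_l$ be independent positive semidefinite random matrices, and suppose that $\PP(\|\sum_iS_i\|\le\beta)\ge1/2$. With probability at least $1-4e^{-x}$,
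\[
\Big\|\sum_iS_i\Big\|\le2\beta+2x\max_i\|S_i\| .
\]
\end{itemize}

Statement (T5) is a standard consequence of Theorem 3.1.1 of \citet{talagrand}. Let $\mathcal A$ be the set of tuples whose sum has norm at most $\beta$. Let $k(S)$ be the minimum, over $S',S''\in\mathcal A$, of the number of indices $i$ with $S_i\notin\{S_i',S_i''\}$. That theorem gives $\PP(k(S)\ge y)\le2^{-y}/\PP(\mathcal A)^2$. By positivity, $\|\sum_iS_i\|\le2\beta+k(S)\max_i\|S_i\|$.

\subsection{Proof of Lemma~\ref{lem:regular}(a)}

Let $q=d\wedge(nd)^{\varphi/2}$ and $x=\eta q$, where $\eta\in(0,1]$ will be chosen in terms of $\epsilon$. Take $N_0$ so large that $x\ge1$. The constants below do not depend on $\eta$. We have
\begin{equation}\label{eq:x}
x\le\eta d,\qquad x^{1+1/\varphi}\le x^{2/\varphi}\le\eta nd .
\end{equation}
Let $\xi_i\in\RR^{nr_1}$ be the $i$th row of $[F]$. These vectors are independent. Apply (T1) to the centered squared norms of the $i$th rows of $F_1,\dots,F_n$, and take a union bound over $i$. For $y\ge1$, with probability at least $1-e^{-y}$,
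\begin{equation}\label{eq:maxrow}
\max_i\|\xi_i\|^2\lesssim n+(y+\log d_1)^{1/\varphi}.
\end{equation}
With $y=x$, this and \eqref{eq:x} give
\begin{equation}\label{eq:xmax}
x\max_i\|\xi_i\|^2\lesssim nx+(x+\log d_1)^{1+1/\varphi}\lesssim\eta nd+d_1 .
\end{equation}

\medskip\noindent\emph{Condition (R1).}
By Markov's inequality, (T5) applies to the scalars $\|\xi_i\|^2$ with $\beta=Cnd_1$. With \eqref{eq:xmax}, it gives $\nf{F}^2\lesssim nd_1$, which implies the upper bound.

For a fixed unit vector $w$, the variables $S_i=n^{-1}\sum_t(F_tw)_i^2$ are independent and nonnegative, with $\EE S_i\ge c_0$ and $\EE S_i^2\le C$. Hence $\EE e^{-\lambda S_i}\le\exp(-c_0\lambda+C\lambda^2/2)$ for $\lambda>0$. It follows that $\PP(\sum_iS_i\le c_0d_1/2)\le e^{-cd_1}$. A net of small constant mesh on the unit sphere of $\RR^{r_1}$, together with the upper bound, gives the lower bound.

\medskip\noindent\emph{Condition (R2).}
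By (T2), applied to each of the $r_1$ coordinates, the $\xi_i$ satisfy the hypothesis of (T4) after division by a constant. Combining (T4) with \eqref{eq:maxrow} at $y=2$ shows that $f^2=\|\sum_i\xi_i\xi_i^\top\|\le C(n+d_1)$ with probability at least $1/2$. Now (T5) and \eqref{eq:xmax} give $f^2\le C(d_1+\eta nd)$, where we used $\eta d\ge1$. Choose $\eta$ so that $C\eta\le\epsilon$.

\medskip\noindent\emph{Condition (R3).}
Let $z$ belong to an orthonormal basis of the column space of $B$, and let $k\le r_1$. By (T3), the variables $z^\top F_te_k$ have tail exponent $\theta_2$. Applying (T1) to their centered squares gives $\sum_t(z^\top F_te_k)^2\lesssim n+x^{1/\varphi}\lesssim nd$. Sum over the at most $r_1r_2$ pairs $(z,k)$.

The same arguments prove (R1)--(R3) in the transposed model, and also $\nf{G}^2\lesssim nd_2$.

\medskip\noindent\emph{Condition (R4).}
This condition is symmetric in the two modes, so assume that $d_2\le d_1$. Fix $k\le r_1$ and $l\le r_2$, and put
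\[
\mathsf F=[F_1e_k,\dots,F_ne_k]\in\RR^{d_1\times n},\qquad
\mathsf G=[G_1e_l,\dots,G_ne_l]\in\RR^{d_2\times n}.
\]
It suffices to show that $\|\mathsf F\mathsf G^\top\|\lesssim m$.

Let $p=\lceil x+\log d_1\rceil$. Split the rows of $\mathsf G$ into at most $1+d_2/p$ nonempty blocks $\mathsf G_S$, each with at most $p$ rows. For each block take a $1/2$-net of the corresponding unit sphere. There are at most $d_25^p\le e^{3p}$ net points in all. Fix a net point $z$ of block $S$, and put $y=\mathsf G_S^\top z\in\RR^n$.

Given $G$, the variables $(\mathsf Fy)_i^2$ are independent. By (T2), their means are at most $C\|y\|^2\le C\nf{\mathsf G_S}^2$. By (T5), with probability at least $1-4e^{-5p}$,
\[
\|\mathsf Fy\|^2\lesssim d_1\nf{\mathsf G_S}^2+p\max_i(\mathsf Fy)_i^2 .
\]
Unconditionally, $(\mathsf Fy)_i=\sum_t\mathsf F_{it}y_t$ is a sum of centered variables, which have tail exponent $\theta_2/2$ by (T3). Mixing coefficients of independent processes are subadditive \citep[Section 5]{bradley}, so the summands satisfy the hypothesis of (T1). Thus $(\mathsf Fy)_i^2\lesssim np+p^{2/\varphi}$ with probability at least $1-e^{-5p}$.

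Take a union bound over the net points and over $i\le d_1\le e^p$. With probability at least $1-5e^{-p}$,
\[
\|\mathsf F\mathsf G^\top\|^2\le\sum_S\|\mathsf F\mathsf G_S^\top\|^2
\lesssim d_1\nf{G}^2+(d_2+p)(np+p^{2/\varphi}).
\]
The first term is $O(m^2)$. By \eqref{eq:x}, the second is at most
\[
Cn\{d_2+(\log d_1)^{2/\varphi}\}^2\lesssim n(d_2^2+d_1)\lesssim m^2 .
\]

The total failure probability is at most $Ce^{-\eta q}+Ce^{-cd}$. For large $N_0$ this is at most $e^{-c'q}$, with $c'>0$ depending on $\epsilon$. This proves (a).\qed

\subsection{Proof of Lemma~\ref{lem:regular}(b) and (c)}

For (b), apply (G1) and (G2) of Appendix~\ref{app:gauss} to the factors, always with $p\ge d$. They give, with probability at least $1-Ce^{-d}$,
\[
\Big\|\sum_t(F_t^\top F_t-\EE F_t^\top F_t)\Big\|\lesssim\sqrt{nd_1d},\qquad
f^2\lesssim n+d_1,\qquad\nf{P_BF}^2\lesssim n+d,
\]
and the transposed bounds. These imply (R1)--(R3) for large $N_0$. For (R4), assume that $d_2\le d_1$ and condition on $G$. Then (G1), with $\nu\lesssim g$ and $p\asymp d_1$, bounds the norm by $C\sqrt{(n+d_2)d_1}\lesssim m$.

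For (c), each entry of $F_t^\top F_t$ has variance $O(d_1)$. So each entry of $\sum_tF_t^\top F_t$ has standard deviation $O(n\sqrt{d_1})=o(nd_1)$, which gives (R1). Next, $\EE\nf{P_BF}^2\lesssim n=o(nd)$, which gives (R3).

For the other two conditions we use Davydov's inequality $|\Cov(U,U')|\le8\alpha^{1/2}\|U\|_{L^4}\|U'\|_{L^4}$ \citep[Section 1.2]{doukhan}, with the convention $\alpha(0)=1$. A product of entries from two different rows of $F_s$ has mean zero. Therefore $\EE\nf{F_s^\top F_t}^2\lesssim d_1+d_1^2\alpha(|s-t|)^{1/2}$, and
\[
\EE f^4\le\sum_{s,t}\EE\nf{F_s^\top F_t}^2\lesssim n^2d_1+nd_1^2=o(n^2d^2).
\]
Similarly,
\[
\EE\Big\|\sum_t\vecop(F_t)\vecop(G_t)^\top\Big\|_{\mathrm F}^2
=\sum_{s,t}\EE\langle F_s,F_t\rangle\,\EE\langle G_s,G_t\rangle\lesssim m^2 .
\]
Markov's inequality now gives (R2) and (R4) with the stated probability. The transposed conditions follow in the same way.\qed

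\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:shrink}}

Take $K$ from Lemma~\ref{lem:regular}(a), then $\epsilon$ from Theorem~\ref{thm:path}, and then $N_0$ large enough for both. Add the failure probabilities. After decreasing $c$ and increasing $N_0$, this gives \eqref{eq:main} and \eqref{eq:shrink} with probability at least \eqref{eq:prob}. The sequence $\hP_B^{(1)},\hP_A^{(1)},\hP_B^{(2)},\dots$ is a run of Algorithm~\ref{alg:compas} on the transposed data, started at $\hP_B^{(1)}$. The statement about $B$ follows, because the result holds for all starting values simultaneously.\qed

\section{Proof of Theorem~\ref{thm:lower}}

Let the rows of the $E_t$ be independent $N(0,\Sigma)$ vectors, independent of the factors, with $\us^2I\preceq\Sigma\preceq\os^2I$. After subtraction of $BG_t^\top$, the data are $nd_1$ independent draws from $N(0,AA^\top+\Sigma)$, and they are independent of $G$. For a unit vector $u$ orthogonal to $e_1,\dots,e_{r_1-1}$, let
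\[
A_u=[a_1e_1,\dots,a_{r_1-1}e_{r_1-1},\,au].
\]
Then $P_{A_u}-P_{A_{u'}}=uu^\top-u'u'^\top$.

\medskip\noindent\emph{The bias term.}
Choose $u,u'$ with $\|uu^\top-u'u'^\top\|=\rho:=1\wedge\{(\os^2-\us^2)/a^2\}$. Split $a^2(uu^\top-u'u'^\top)=\Delta_+-\Delta_-$ into its positive and negative parts. Each has norm at most $\os^2-\us^2$. So $\Sigma=\us^2I+\Delta_-$ and $\Sigma'=\us^2I+\Delta_+$ are both admissible, and
\[
A_uA_u^\top+\Sigma=A_{u'}A_{u'}^\top+\Sigma'.
\]
The two models give the same law of the data. Under one of them, any estimator has error at least $\rho/2$ with probability at least $1/2$.

\medskip\noindent\emph{The stochastic term.}
Take $\Sigma=\os^2I$, $e=e_{r_1}$ and $p=d_2-r_1\ge32\vee(d_2/2)$. By the Varshamov--Gilbert bound \citep[Lemma 2.9]{tsybakov}, there are $M\ge2^{p/8}$ sign vectors of length $p$ at pairwise Hamming distance at least $p/8$. Normalize them and place them in the last $p$ coordinates. This gives unit vectors $z_1,\dots,z_M$ with $\|z_k-z_l\|^2\ge1/2$ for $k\ne l$. Set
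\[
u_k=\sqrt{1-\delta^2}\,e+\delta z_k,\qquad
\delta=\frac1{\sqrt2}\wedge\frac{\os\sqrt{a^2+\os^2}}{5a^2}\sqrt{\frac p{nd_1}} .
\]
For $k\ne l$,
\[
\|u_ku_k^\top-u_lu_l^\top\|\ge\|(u_ku_k^\top-u_lu_l^\top)e\|=\delta\sqrt{1-\delta^2}\,\|z_k-z_l\|\ge\delta/2 .
\]
All the covariance matrices $A_uA_u^\top+\os^2I$ have the same determinant. So the Kullback--Leibler divergence of the law under $A_{u_k}$ from the law under $A_e$ equals
\[
\frac{nd_1a^2}2\operatorname{tr}\big\{(A_eA_e^\top+\os^2I)^{-1}(u_ku_k^\top-ee^\top)\big\}
=\frac{nd_1a^4\delta^2}{2\os^2(a^2+\os^2)}\le\frac p{50}\le\frac{\log M}4 .
\]
Also $\log2\le(\log M)/4$. By Fano's inequality, every test among these $M$ laws has average error probability at least $1/2$. Hence any estimator has error at least $\delta/4$ with probability at least $1/2$ under one of them.

Finally, $\max\{\rho/2,\delta/4\}\ge c\,\psi_A$ for an absolute constant $c>0$.\qed

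\end{document}
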